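# Optimal Decay of the Discrete Acceleration in Fast Proximal Algorithms for Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maingé's corrected relaxed inertial proximal algorithm (CRIPA) approaches a zero of a maximally monotone operator $A$ at the rate $\|A_\lambda(x_n)\|=o(n^{-(p+1)})$, using proximal indexes of order $n^p$. Its discrete acceleration $\ddot x_n=x_{n+1}-2x_n+x_{n-1}$ satisfies $\|\ddot x_n\|=o(n^{-1})$ and $\sum_n n^2\|\ddot x_n\|^2<\infty$. We determine how far these two estimates can be improved. On an infinite-dimensional Hilbert space, consider the deterministic resolvent methods that have residual $\mathcal O(n^{-(p+1)})$ and whose indexes up to step $n$ add up to $\mathcal O(n^{p+1})$. We find all pairs $(\alpha,\omega)$ for which such a method can guarantee $\|\ddot x_n\|=\mathcal O(n^{-\alpha})$ and $\sum_n n^\omega\|\ddot x_n\|^2<\infty$. For $p=0$ the conditions are $\alpha\le5/3$, $\omega\le5/2$ and $\alpha+\omega\le4$. For $p\ge1/2$ they are $\alpha\le3/2$, $\omega\le7/3$ and $2\alpha+\omega\le5$. Every such pair is attained by a smoothed variant of CRIPA that looks ahead and uses $\mathcal O(n)$ resolvent evaluations. For CRIPA itself the original estimates are sharp, even in convex minimization.

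**Keywords** Accelerated proximal algorithm · Correction term · Discrete acceleration · Lower complexity bound · Resisting oracle

## 1 Introduction

### 1.1 The problem under study

Throughout, $\mathcal H$ is a real Hilbert space, and we consider the inclusion $0\in A\bar x$, where

$$A:\mathcal H\to2^{\mathcal H}\text{ is maximally monotone and }A^{-1}(0)\ne\emptyset.\tag{1.1}$$

We write $J_{rA}=(I+rA)^{-1}$ and $A_r=r^{-1}(I-J_{rA})$. The accuracy of a point $x$ is measured by the residual $\|A_\lambda(x)\|$, with $\lambda>0$ fixed. For any sequence we put $\dot x_n=x_n-x_{n-1}$ and $\ddot x_n=\dot x_{n+1}-\dot x_n$.

The algorithm CRIPA of Maingé [13] starts from $z_{-1},x_{-1},x_0$ and iterates

$$z_n=x_n+\theta_n\dot x_n+\gamma_n(z_{n-1}-x_n),\qquad x_{n+1}=z_n-\lambda k_nA_{\lambda(1+k_n)}(z_n),\tag{1.2}$$

with

$$\theta_n=1-\frac{a_1}{bn+\bar c},\qquad\gamma_n=1-\frac{a_2}{bn+\bar c},\qquad k_n=k_{n-1}\Big(1+\frac a{bn+c}\Big).$$

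Its parameters are always assumed to satisfy $k_0,b>0$, $a,c\ge0$ and

$$a_2>2b,\qquad\bar c>a_1>b+a+a_2,\qquad\bar c=c+a+a_2\ \text{ if }a>0.\tag{1.3}$$

Set $p=a/b$, which can be any nonnegative number. Then $k_n$ is of order $n^p$. By [13, Theorem 1], $(x_n)$ converges weakly to a zero of $A$, and

$$\|A_\lambda(x_n)\|=o(n^{-(p+1)}),\qquad\sum_nn^{2p+1}\|A_\lambda(x_n)\|^2<\infty,\tag{1.4a}$$

$$\|\dot x_n\|=o(n^{-1}),\qquad\sum_nn\|\dot x_n\|^2<\infty,\tag{1.4b}$$

$$\|\ddot x_n\|=o(n^{-1}),\qquad\sum_nn^2\|\ddot x_n\|^2<\infty.\tag{1.4c}$$

The last line measures how abruptly the trajectory turns or brakes. If a second difference gained as much as the first, the rate in (1.4c) would be $n^{-2}$ and the weight would be $n^3$. We ask how much of this gap can be closed, by CRIPA or by any other method, without slowing down the residual.

### 1.2 A short account of earlier work

#### 1.2.1 Fast methods

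Inertial schemes with growing indexes were studied by Attouch–Peypouquet [3] and Attouch–László [2]. With a constant index, the residual rate $\mathcal O(n^{-1})$ holds for Kim's method [11] and for Halpern's iteration [9,12]. Besides CRIPA, the fast Krasnoselskii–Mann methods of Boţ–Nguyen [6] and Boţ–Chenchene–Fadili [5] reach $o(n^{-1})$.

Attenuating oscillations is a standard motive for correction terms of Newton type [1,5], and this effect is observed numerically in [13]. For general monotone operators, however, we know of no method with these residual rates whose guarantee on $\ddot x_n$ is better than (1.4c).

One cannot simply average the iterates, because the sublevel sets of $\|A_\lambda\|$ need not be convex. A convex combination of approximate zeros is again an approximate zero (see Bruck [7]), but the general estimate replaces the residual by its square root.

#### 1.2.2 Lower bounds

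For a constant index, Park–Ryu [15] proved that the residual rate $n^{-1}$ is optimal among deterministic methods. Jia–Shehu–Yao [10] describe an extremal linear instance. For function values, Yang et al. [16] show that the little-$o$ rate of the Chambolle–Dossal scheme admits no universal refinement. These results concern accuracy. To our knowledge, no lower bound valid for all methods was available for the discrete acceleration.

### 1.3 Resolvent methods and a summary of the results

#### 1.3.1 The class of methods

A *resolvent method* is a deterministic procedure that returns points $x_0,x_1,\dots$ and accesses $A$ only through calls $(z,r)\mapsto J_{rA}(z)$. Each query $(z,r)\in\mathcal H\times(0,\infty)$ and each output may depend arbitrarily on the earlier answers. We require only that the number of calls made before $x_n$ is returned be bounded in terms of $n$, independently of $A$.

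Let $\tau_n$ be the sum of the indexes of these calls. The method has *order $p$ on $A$* if

$$\tau_n=\mathcal O(n^{p+1})\quad\text{and}\quad\|A_\lambda(x_n)\|=\mathcal O(n^{-(p+1)}).\tag{1.5}$$

A pair $(\alpha,\omega)\in\mathbb R^2$ is *$p$-attainable* if some resolvent method, on every $A$ verifying (1.1), has order $p$ and satisfies

$$\|\ddot x_n\|=\mathcal O(n^{-\alpha}),\qquad\sum_nn^\omega\|\ddot x_n\|^2<\infty.\tag{1.6}$$

The constants in (1.5) and (1.6) may depend on $A$. In this language, [13] shows that $(1,2)$ is $p$-attainable.

#### 1.3.2 The main results

When $\dim\mathcal H=\infty$, we prove (Theorem 3) that $(\alpha,\omega)$ is $p$-attainable if and only if

$$\alpha\le\max\Big\{\frac{5-p}3,\frac32\Big\},\qquad\omega\le\max\Big\{\frac{5-p}2,\frac73\Big\},\qquad\omega\le\max\{4-p-\alpha,\ 5-2\alpha\}.\tag{1.7}$$

| | Best $\alpha$ | Best $\omega$ | Joint constraint |
|---|---|---|---|
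| CRIPA, any $p$ | $1$ | $2$ | none |
| All methods, $p=0$ | $5/3$ | $5/2$ | $\alpha+\omega\le4$ |
| All methods, $p\ge1/2$ | $3/2$ | $7/3$ | $2\alpha+\omega\le5$ |

In particular, no single method attains both best exponents.

The upper bounds (Theorem 1) hold in every Hilbert space and preserve (1.4a), (1.4b) and weak convergence. The method behind them looks ahead, stores $\mathcal O(n)$ vectors, and for $p=0$ uses indexes that are bounded but not constant. We make no claim about its practical speed.

The lower bounds (Theorem 2) force the iterates to follow a convex polygon with many slight corners. A trajectory must either brake at the corners or turn at speed, and the exponents come from balancing these two costs.

The following notation is used in both directions:

$$\beta^*=\max\{\beta,2\beta-p\},\qquad\beta_-=\min\Big\{\frac{p+1}4,\frac13\Big\},\qquad\beta_+=\min\Big\{\frac{p+1}3,\frac12\Big\}.$$

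Every $\beta\in[\beta_-,\beta_+]$ satisfies

$$\beta+\beta^*\le1\le2\beta+\beta^*,\tag{1.8}$$

with equality on the left at $\beta_+$ and on the right at $\beta_-$.

### 1.4 Plan of the paper

Section 2 gives estimates for CRIPA on dyadic blocks. Section 3 constructs and analyzes the smoothed method. Section 4 presents the lower bound and the characterization (1.7). Section 5 shows that (1.4c) is sharp for CRIPA. The proof of Theorem 2 is in the Appendix.

**Remark 1** Unless stated otherwise, $\lesssim$ hides constants that depend only on $\lambda$, $\beta$ and the parameters of CRIPA. Standard facts on monotone operators can be found in [4].

## 2 Preliminary estimates for CRIPA

### 2.1 The Yosida form of the iteration

Put $B=A_\lambda$. This operator is $\lambda$-cocoercive, hence $\lambda^{-1}$-Lipschitz. Since $J_{sB}=I-sA_{\lambda+s}$, one evaluation of $J_{sB}$ costs one call of index $\lambda+s$.

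For $n\ge1$ let $\rho_n=\lambda k_{n-1}$ and $H_n=\dot x_n+\rho_nBx_n$. The sequence $(\rho_n)$ is nondecreasing and of order $n^p$, with $\rho_{n+1}/\rho_n=1+p/n+\mathcal O(n^{-2})$. By [13, Lemma 1], for $n\ge1$ we have $\rho_nBx_n=z_{n-1}-x_n$ and

$$H_{n+1}=\theta_n\dot x_n+\gamma_n\rho_nBx_n=\gamma_nH_n+(\theta_n-\gamma_n)\dot x_n.\tag{2.1}$$

In particular, $Bx_n$ is known without any further call.

### 2.2 An inequality on dyadic blocks

Let $Q_n=\|\dot x_n\|+\|H_n\|$. For $N\in\{1,2,4,\dots\}$ define

$$V_N=\max_{N\le n\le2N}Q_n,\qquad R_N=NV_N,\qquad g_N=V_N/\rho_N.$$

Thus $\|\dot x_n\|\le V_N$ and $\|Bx_n\|\le g_N$ for $N\le n\le2N$.

**Lemma 1** *Under (1.1) and (1.3), the following hold.*

*(i) $\sum_{N}R_N^2<\infty$, where $N$ runs over the powers of two.*

*(ii) For each integer $1\le h\le N$ there are integers $N=m_0<\dots<m_K=2N$ with $m_i-m_{i-1}\le h$ and $K\le3N/h$ such that*

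$$D_i:=\langle x_{m_i}-x_{m_{i-1}},Bx_{m_i}-Bx_{m_{i-1}}\rangle\ge0,\qquad\sum_{i=1}^KD_i\lesssim h\rho_Ng_N^2.\tag{2.2}$$

**Proof** (i) Rewrite (2.1) as

$$\dot x_{n+1}+\rho_{n+1}(Bx_{n+1}-Bx_n)=\theta_n\dot x_n-(\rho_{n+1}-\gamma_n\rho_n)Bx_n.$$

By monotonicity, the left side has norm at least $\|\dot x_{n+1}\|$. Moreover $0\le\rho_{n+1}-\gamma_n\rho_n\lesssim\rho_n/n$, and (2.1) gives

$$\|H_{n+1}-H_n\|\lesssim Q_n/n.\tag{2.3}$$

Hence $Q_{n+1}\le(1+C/n)Q_n$ for some constant $C$. It follows that $V_N\lesssim Q_n$ whenever $N/2<n\le N$, so

$$R_N^2\lesssim\sum_{N/2<n\le N}nQ_n^2.$$

Finally, $\sum_nnQ_n^2<\infty$ by (1.4a) and (1.4b).

(ii) For $N-1\le n\le2N-h$ set $\Delta_n=x_{n+h}-x_n$, so that $\|\Delta_n\|\le hV_N$. For $N\le n\le2N-h$, the definition of $H_n$ gives

$$\rho_n(Bx_{n+h}-Bx_n)=-(\Delta_n-\Delta_{n-1})+(H_{n+h}-H_n)-(\rho_{n+h}-\rho_n)Bx_{n+h}.$$

By (2.3) and the growth of $\rho_n$, the last two terms have norm $\lesssim hV_N/N$. Put $D(n)=\langle\Delta_n,Bx_{n+h}-Bx_n\rangle\ge0$. Taking the scalar product with $\Delta_n$ yields

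$$\rho_ND(n)\le\tfrac12\big(\|\Delta_{n-1}\|^2-\|\Delta_n\|^2\big)+Ch^2V_N^2/N.$$

Summing over $n$ gives $\sum_nD(n)\lesssim h^2\rho_Ng_N^2$.

Choose a residue class modulo $h$ on which the sum of the $D(n)$ is smallest. That sum is $\lesssim h\rho_Ng_N^2$. Take as the $m_i$ the elements of this class in $[N,2N]$, together with $N$ and $2N$. At most two gaps are shorter than $h$, and each of them contributes at most $2hV_Ng_N=2h\rho_Ng_N^2$. Also $K\le N/h+2\le3N/h$. □

## 3 A smoothed variant of CRIPA

### 3.1 A Lyapunov analysis of paths between approximate zeros

Given an integer $L\ge1$, let $u_j=\cos^2\frac{\pi j}{2L}$ for $0\le j\le L$. Put $d_0=d_{L+1}=0$ and

$$d_j=u_{j-1}-u_j=\sin\frac\pi{2L}\,\sin\frac{\pi(2j-1)}{2L}>0\qquad(1\le j\le L).$$

Then

$$d_j\le\frac2L,\qquad|d_{j+1}-d_j|\le\frac5{L^2},\qquad d_jd_{j+1}\le\frac{10u_j}{L^2}.\tag{3.1}$$

The last bound follows from $\sin(s-t)\sin(s+t)\le\sin^2s\le4\cos^2(s/2)$.

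Given $x,x'\in\mathcal H$ and $\nu>0$, define a path by $y_0=x$ and

$$y_j+\nu Ld_j(By_j-Bx')=x'+\frac{u_j}{u_{j-1}}(y_{j-1}-x')\qquad(1\le j\le L).\tag{3.2}$$

Once $Bx'$ is known, each step costs one call of index at most $\lambda+2\nu$. Since $u_L=0$, we have $y_L=x'$. We extend the path by $y_j=x$ for $j<0$ and $y_j=x'$ for $j>L$.

Recursion (3.2) is an anchored iteration in the sense of Halpern [9], except that the weight of the anchor rises to one. The energy used below is modelled on those for anchored methods (see, e.g., [15]).

**Lemma 2** *Suppose that, for some $g\ge0$,*

$$\|Bx\|\le g,\qquad\|Bx'\|\le g,\qquad\langle x-x',Bx-Bx'\rangle\le\nu Lg^2.$$

*Then $\|By_j\|\le4g$ for all $j$. Moreover $\dot y_j=v_j+w_j$, where $v_j$ and $w_j$ vanish outside $1\le j\le L$ and*

$$\|v_j\|\lesssim\frac{\|x-x'\|}L,\qquad\|\dot v_j\|\lesssim\frac{\|x-x'\|}{L^2}+\frac{\nu g}L,\tag{3.3a}$$

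$$\|w_j\|\lesssim\nu g,\qquad\sum_j\|\dot w_j\|^2\lesssim\nu^2g^2\Big(\min\{1,\nu\}+\frac1L\Big).\tag{3.3b}$$

**Proof** Put $\mu=\nu L$ and $\Gamma_j=By_j-Bx'$. Let $W_j=(y_j-x')/u_j$ for $0\le j<L$, and $W_L=W_{L-1}$. From (3.2),

$$\dot y_j=-d_j(W_{j-1}+\mu\Gamma_j)\quad(1\le j\le L),\qquad W_{j-1}=W_j+\frac{\mu d_j}{u_j}\Gamma_j\quad(1\le j<L).\tag{3.4}$$

Monotonicity and $\Gamma_L=0$ give $\langle W_j,\Gamma_j\rangle\ge0$. Consequently, for $1\le j\le L$,

$$\|W_j\|\le\|W_{j-1}\|\le\|x-x'\|,\qquad\langle W_j,\Gamma_j\rangle\le\langle W_{j-1},\Gamma_j\rangle.$$

Consider the nonnegative energy

$$\mathcal E_j=\langle W_j,\Gamma_j\rangle+\frac\mu2\|\Gamma_j\|^2.$$

The assumptions give $\mathcal E_0\le3\mu g^2$. Using (3.4) and the cocoercivity inequality $\langle\dot y_j,\dot\Gamma_j\rangle\ge\lambda\|\dot\Gamma_j\|^2$, we get

$$\mathcal E_j-\mathcal E_{j-1}\le\langle W_{j-1}+\mu\Gamma_j,\dot\Gamma_j\rangle-\frac\mu2\|\dot\Gamma_j\|^2\le-\Big(\frac\lambda{d_j}+\frac\mu2\Big)\|\dot\Gamma_j\|^2\le-\frac\mu2\cdot\frac{\lambda+\nu}\nu\|\dot\Gamma_j\|^2.$$

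Therefore

$$\|\Gamma_j\|^2\le6g^2,\qquad\sum_{j=1}^L\|\dot\Gamma_j\|^2\le\frac{6\nu g^2}{\lambda+\nu}.\tag{3.5}$$

In particular $\|By_j\|\le4g$.

Set $v_j=-d_jW_{j-1}$ and $w_j=-\mu d_j\Gamma_j$ for $1\le j\le L$. The bounds on $\|v_j\|$ and $\|w_j\|$ follow from (3.1) and (3.5). For $1\le j<L$,

$$\dot v_{j+1}=-(d_{j+1}-d_j)W_{j-1}+\mu\frac{d_jd_{j+1}}{u_j}\Gamma_j,$$

while $\|v_1\|$ and $\|v_L\|$ are at most $5\|x-x'\|/L^2$. This proves (3.3a). Finally, $w_L=0$ and

$$\dot w_j=-\mu d_j\dot\Gamma_j-\mu(d_j-d_{j-1})\Gamma_{j-1}\qquad(1\le j\le L),$$

so (3.1) and (3.5) give (3.3b). □

### 3.2 The algorithm and its convergence rates

The method below joins the points selected in Lemma 1 by the paths of Lemma 2. It spends more time where $D_i$ is large, and then takes a moving average.

**(Smoothed CRIPA):**

▷ **Step 1** (initialization): Fix $\beta\in[\beta_-,\beta_+]$. Let $(x_n)$ denote the iterates of CRIPA, and return $X_0=x_0$ and $X_1=x_1$.

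▷ **Step 2** (main step): For $N=1,2,4,\dots$, do the following.

1. Run CRIPA up to $x_{2N}$. Set $h=\lceil N^{1-\beta}\rceil$, $\nu=h\rho_N/N$ and $\ell=\lfloor\lambda/\nu\rfloor$. Select $m_0,\dots,m_K$ as in Lemma 1.
2. For $1\le i\le K$, let $L_i$ be the least integer $L\ge h$ with $\nu Lg_N^2\ge D_i$. Join $x_{m_{i-1}}$ to $x_{m_i}$ by (3.2) with $L=L_i$. Concatenate these paths into $y_0,\dots,y_\Lambda$, where $\Lambda=\sum_iL_i$, and extend by constants on both sides.
3. Put $Y_j=(2\ell+1)^{-1}\sum_{|i|\le\ell}y_{j+i}$. Append $Y_{-\ell+1},\dots,Y_{\Lambda+\ell}$ to the output sequence $(X_n)$.

Consecutive blocks fit together, because $Y_j=x_N$ for $j\le-\ell$ and $Y_j=x_{2N}$ for $j\ge\Lambda+\ell$.

**Theorem 1** *Assume (1.1) and (1.3), and let $\beta\in[\beta_-,\beta_+]$. Smoothed CRIPA computes $X_0,\dots,X_n$ with $\mathcal O(n)$ calls of index $\mathcal O(n^p)$, uniformly in $A$. The sequence $(X_n)$ converges weakly to the same zero as $(x_n)$ and satisfies (1.4a) and (1.4b). In addition,*

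$$\|\ddot X_n\|=o\big(n^{-(1+\beta^*)}\big),\qquad\sum_nn^{3-2\beta}\|\ddot X_n\|^2<\infty.\tag{3.6}$$

**Proof** Fix a block and write $V=V_N$ and $g=g_N$. Note that $\nu g=hV/N\lesssim N^{-\beta}V$ and that $\nu$ is of order $N^{p-\beta}$. Hence

$$N^{-\beta}\min\{1,\nu\}\lesssim N^{-\beta^*}.\tag{3.7}$$

**(a) Length and cost.** We have $\Lambda\ge Kh\ge N$. By (2.2), $\Lambda\lesssim Kh+h\rho_N/\nu\lesssim N$. (If $g=0$, then all $D_i=0$ and $L_i=h$.) Also $\ell\lesssim N$. So the block is returned at times $n$ with $N\le n\lesssim N$, and it requires $\lesssim N$ calls of index $\lesssim N^p$.

**(b) The concatenated path.** Each piece has $L_i\ge h$ and joins two points at distance at most $hV$. Each $\dot v_j$ and each $\dot w_j$ involves at most two pieces. Lemma 2 therefore gives

$$\|By_j\|\le4g,\qquad\|\dot y_j\|\lesssim V,\qquad\|\dot v_j\|\lesssim V/h,$$

and, for $i\ge1$,

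$$\|\dot y_{j+i}-\dot y_j\|\lesssim iV/h+\nu g.\tag{3.8}$$

By (3.3b), (3.7) and (1.8), we also obtain

$$\sum_j\|\ddot y_j\|^2\lesssim\frac{NV^2}{h^2}+\frac Nh\nu^2g^2\Big(\min\{1,\nu\}+\frac1h\Big)\lesssim V^2\big(N^{2\beta-1}+N^{-\beta^*}\big)\lesssim V^2N^{2\beta-1}.\tag{3.9}$$

**(c) The averaged path.** Averaging preserves the bound on the velocity and the bound (3.9). Next,

$$\ddot Y_j=\frac{\dot y_{j+\ell+1}-\dot y_{j-\ell}}{2\ell+1},\qquad\frac1{2\ell+1}\le\min\{1,\nu/\lambda\}.$$

So (3.8), (3.7) and (1.8) yield

$$\|\ddot Y_j\|\lesssim V\big(N^{\beta-1}+N^{-\beta^*}\big)\lesssim VN^{-\beta^*}.$$

It remains to control the residual. We have

$$Y_j-y_j=\frac1{2\ell+1}\sum_{i=1}^\ell\sum_{m=1}^i(\dot y_{j+m}-\dot y_{j+m-i}).$$

By (3.8) and $\ell\le\lambda/\nu$,

$$\|Y_j-y_j\|\lesssim\ell^2V/h+\ell\nu g\lesssim g\big(N^{3\beta-p-1}+1\big)\lesssim g,$$

where the last step uses $\beta\le(p+1)/3$. As $B$ is Lipschitz, $\|BY_j\|\lesssim g$.

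**(d) Conclusion.** In terms of $R_N=NV$, we have shown that

$$\|BY_j\|\lesssim\frac{R_N}{N^{p+1}},\qquad\|\dot Y_j\|\lesssim\frac{R_N}N,\qquad\|\ddot Y_j\|\lesssim\frac{R_N}{N^{1+\beta^*}},\qquad\sum_j\|\ddot Y_j\|^2\lesssim\frac{R_N^2}{N^{3-2\beta}}.$$

At the junction of two blocks, $\ddot X_n$ is the sum of one term $\ddot Y_j$ from each. All the stated rates and summability properties now follow from (a) and Lemma 1(i). Finally, $\|X_n-x_N\|\lesssim R_N\to0$ on the block, which gives the weak convergence. □

**Remark 2** If $A_\lambda$ is affine, then $\|A_\lambda\|$ is convex. One may then travel along the segment $[x_N,x_{2N}]$ in $N$ steps with the profile $(u_j)$. This gives $\|\ddot X_n\|=o(n^{-2})$ and $\sum_nn^3\|\ddot X_n\|^2<\infty$. The lower bounds below therefore cannot be obtained from affine operators.

## 4 Lower bounds for general resolvent methods

### 4.1 An estimate for sequences that follow a polygon

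Let $R>0$, let $K\ge2$ be an integer, and let $0<\varepsilon\le1/K$. Consider the convex, $1$-Lipschitz function

$$\psi(t)=\varepsilon\sum_{j=1}^K(t-jR/K)_+.\tag{4.1}$$

**Lemma 3** *Let $y_n=(t_n,s_n)\in\mathbb R^2$, $n\in\mathbb Z$. Suppose that, for some integers $1\le N<M$ and some $\eta>0$,*

$$y_n=0\ \text{ for }n\le N,\qquad t_M\ge R,\qquad|s_n-\psi(t_n)|\le\eta\ \text{ for all }n.$$

*Then for every integer $\ell\ge\max\{2,128\eta M/(\varepsilon R)\}$ there is a set $E$ of at most $2K\ell$ integers $n\ge N$ such that*

$$\sum_{n=N}^M\|\ddot y_n\|+\frac1\varepsilon\sum_{n\in E}\|\ddot y_n\|\ge\frac R{80}\min\Big\{\frac KM,\frac1{K\ell}\Big\}.\tag{4.2}$$

**Proof** Let $\Sigma$ be the first sum in (4.2). Let $n_j$ be the first $n$ with $t_n\ge jR/K$, so that $N<n_1\le\dots\le n_K\le M$. For $j<K$ put $h_j=n_{j+1}-n_j$. Then

$$\frac RK\le t_{n_{j+1}}-t_{n_j-1}=\sum_{n=n_j}^{n_{j+1}}\dot t_n.\tag{4.3}$$

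Since $\dot t_N=0$, we have $|\dot t_n|\le\Sigma$ for $n\le M$. If some $h_j<2\ell$, then (4.3) gives $\Sigma\ge R/(2K\ell)$, and (4.2) holds with $E=\emptyset$.

Assume now that all $h_j\ge2\ell$. The windows $E_j=\{i:|i-(n_j-1)|<\ell\}$ are then disjoint. Put $\Sigma_j=\sum_{i\in E_j}\|\ddot y_i\|$.

We first bound the speed at the $j$-th corner. Let $n=n_j-1$. Both $|t_{n+\ell}-2t_n+t_{n-\ell}|$ and $|s_{n+\ell}-2s_n+s_{n-\ell}|$ are at most $\ell\Sigma_j$. Split $\psi$ into its $j$-th term and a remainder. The remainder is convex and $1$-Lipschitz, so its second difference along $t_{n-\ell},t_n,t_{n+\ell}$ is at least $-\ell\Sigma_j$. Because $t_n<jR/K\le t_{n+1}$, the second difference of the $j$-th term is at least

$$\varepsilon(t_{n+\ell}-t_{n+1})\ge\varepsilon(\ell-1)(\dot t_{n_j}-\Sigma_j).$$

Comparing with the second difference of $s$, we obtain $\varepsilon(\ell-1)(\dot t_{n_j}-\Sigma_j)\le2\ell\Sigma_j+4\eta$. As $\ell-1\ge\ell/2$, this gives

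$$\dot t_{n_j}\le\frac{5\Sigma_j}\varepsilon+\frac{8\eta}{\varepsilon\ell}\le\frac{5\Sigma_j}\varepsilon+\frac R{16M}.\tag{4.4}$$

On the other hand, (4.3) and $h_j+1\le2h_j$ imply

$$\frac R{2Kh_j}\le\dot t_{n_j}+\sum_{n_j\le i<n_{j+1}}\|\ddot y_i\|.$$

Sum over $j<K$, using (4.4) and $\sum_{j<K}h_j^{-1}\ge(K-1)^2/M\ge K^2/(4M)$. The result is

$$\frac{RK}{8M}\le\frac5\varepsilon\sum_j\Sigma_j+\frac{RK}{16M}+\Sigma.$$

Since $\ddot y_n=0$ for $n<N$, this proves (4.2) with $E=\bigcup_jE_j\cap[N,\infty)$. □

### 4.2 An operator whose approximate zeros lie near the polygon

Let $R,T,G>0$ with $R\le4GT$, and let $K\ge2$. Define $\psi$ by (4.1) with $\varepsilon=R/(4GTK)$. Let $r_1,\dots,r_m>0$ (with $m\ge0$) have sum at most $T$, and set $r_{m+1}=T$.

On $\mathbb R^{m+2}$, with coordinates $(\xi_1,\dots,\xi_{m+1},s)$, define

$$\sigma_j=-\frac R{\sqrt T}+\sum_{i\le j}\frac{\xi_i}{\sqrt{r_i}}\quad(0\le j\le m+1),\qquad F_j=\frac{\sigma_{j-1}+\sigma_j}{\sqrt{r_j}}\quad(1\le j\le m+1).\tag{4.5}$$

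Put $t=(-1)^m\xi_{m+1}$ and

$$f=G\max\{s,\,2\psi(t)-s\}=G\big(\psi(t)+|s-\psi(t)|\big),\qquad\mathcal A=(F_1,\dots,F_{m+1},0)+\partial f.\tag{4.6}$$

The affine part will hide the direction $t$ from calls of indexes $r_1,\dots,r_m$. The convex function $f$ creates the polygon.

**Lemma 4** *The operator $\mathcal A$ is maximally monotone and has a zero of norm at most $4R$. For every $x\in\mathbb R^{m+2}$,*

$$\|\mathcal A_\lambda(x)\|<G\ \Longrightarrow\ |s(x)-\psi(t(x))|\le2\lambda G,\tag{4.7a}$$

$$t(x)\ge\tfrac32R-(3T+\lambda)\|\mathcal A_\lambda(x)\|.\tag{4.7b}$$

**Proof** Let $\delta$ denote the difference of the values at two points. Since $\delta\sigma_0=0$,

$$\sum_j\delta\xi_j\,\delta F_j=\sum_j\big((\delta\sigma_j)^2-(\delta\sigma_{j-1})^2\big)=(\delta\sigma_{m+1})^2\ge0.$$

So the affine part is monotone. As $f$ is finite and convex, $\mathcal A$ is maximally monotone.

We have $\sigma_j=-\sigma_{j-1}+\sqrt{r_j}F_j$ and $F_{m+1}=\xi_{m+1}/T+2\sigma_m/\sqrt T$. Iterating the first identity and applying the Cauchy–Schwarz inequality, we find

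$$\Big|(-1)^mF_{m+1}-\frac{t-2R}T\Big|\le2\Big(\sum_{j\le m}F_j^2\Big)^{1/2}.\tag{4.8}$$

To construct a zero, first solve $F_1=\dots=F_m=0$. This gives $|\xi_j|=2R\sqrt{r_j/T}$ for $j\le m$. Next let $\bar t$ minimize $(t-2R)^2/(2T)+G\psi(t)$, and put $\bar s=\psi(\bar t)$. Both numbers lie in $[0,2R]$. We have $f\ge G\psi(t)$ with equality at $(\bar t,\bar s)$, so in the variables $(t,s)$,

$$G\,\partial\psi(\bar t)\times\{0\}\subset\partial f(\bar t,\bar s).$$

By (4.8), the point so obtained is a zero of $\mathcal A$. Its squared norm is at most $12R^2$.

Now let $g=\mathcal A_\lambda(x)$ and $y=x-\lambda g$, so that $g\in\mathcal Ay$. If $s(y)\ne\psi(t(y))$, the last coordinate of $g$ is $\pm G$. Thus $\|g\|<G$ forces $s(y)=\psi(t(y))$, and (4.7a) follows.

The function $f$ is $R/(2T)$-Lipschitz in $t$. So (4.8), evaluated at $y$, gives

$$\frac{t(y)-2R}T\ge-\frac R{2T}-3\|g\|.$$

Together with $t(x)\ge t(y)-\lambda\|g\|$, this proves (4.7b). □

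### 4.3 Main results

**Theorem 2** *Let $\dim\mathcal H=\infty$, $p\ge0$ and $\beta\in[\beta_-,\beta_+]$. Let $(\varphi_n)$ be a positive sequence tending to infinity. For every resolvent method there is an operator $A$ verifying (1.1) with the following property. If the method has order $p$ on $A$, then at least one of*

$$\limsup_n\varphi_n\,n^{1+\beta^*}\|\ddot x_n\|=\infty,\tag{4.9a}$$

$$\sum_n\varphi_n\,n^{3-2\beta}\|\ddot x_n\|^2=\infty\tag{4.9b}$$

*holds. Under the same assumption, (4.9a) holds when $\beta=\beta_+$, and (4.9b) holds when $\beta=\beta_-$.*

The proof is given in the Appendix. Theorems 1 and 2 together yield the announced characterization.

**Theorem 3** *Let $\dim\mathcal H=\infty$ and $p\ge0$. A pair $(\alpha,\omega)$ is $p$-attainable if and only if it satisfies (1.7).*

**Proof** Put $\beta_\alpha=\min\{\alpha-1,(\alpha-1+p)/2\}$ and $\beta_\omega=(3-\omega)/2$. Then

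$$\alpha\le1+\beta^*\iff\beta\ge\beta_\alpha,\qquad\omega\le3-2\beta\iff\beta\le\beta_\omega.$$

The three conditions in (1.7) say, respectively, that $\beta_\alpha\le\beta_+$, $\beta_-\le\beta_\omega$ and $\beta_\alpha\le\beta_\omega$. If all of them hold, apply Theorem 1 with any $\beta\in[\beta_\alpha,\beta_\omega]\cap[\beta_-,\beta_+]$.

Otherwise, choose $\beta$ as follows.

- If the first condition fails, take $\beta=\beta_+$. Then $\alpha>1+\beta^*$.
- If the second fails, take $\beta=\beta_-$. Then $\omega>3-2\beta$.
- If only the third fails, take $\beta\in(\beta_\omega,\beta_\alpha)\subset[\beta_-,\beta_+]$. Then both strict inequalities hold.

In each case, Theorem 2 with $\varphi_n$ a sufficiently small positive power of $n$ contradicts (1.6). □

## 5 Sharpness for CRIPA in the convex case

The improvement in Theorem 1 cannot come from a finer analysis of CRIPA itself.

**Theorem 4** *Assume (1.3), and let $(\varphi_n)$ be a positive sequence tending to infinity. There are weights $0<\varepsilon_k\le2^{-k}$ such that CRIPA, applied on $\ell^2$ to the subdifferential of $f(x)=\sum_{k\ge1}\varepsilon_k|x^k|$ from $z_{-1}=x_{-1}=x_0=(2^{-k})_{k\ge1}$, satisfies*

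$$\limsup_n\varphi_n\,n^2\|\ddot x_n\|^2=\infty.$$

**Proof** The iteration acts on each coordinate separately. So consider the scalar case $A=\varepsilon\,\partial|\cdot|$ with a fixed starting value $R>0$, and let $\varepsilon\to0$. Here $Bx$ is the projection of $x/\lambda$ onto $[-\varepsilon,\varepsilon]$, and $H_1=0$.

Define $\zeta_1=1$ and $\rho_{n+1}\zeta_{n+1}=\theta_n\rho_n\zeta_n+\rho_{n+1}-\gamma_n\rho_n$. With $\kappa=(a+a_2)/(a+a_1)\in(0,1)$, we have

$$\zeta_{n+1}-\kappa=\Big(1-\frac{a+a_1}{bn}+\mathcal O(n^{-2})\Big)(\zeta_n-\kappa)+\mathcal O(n^{-2}).$$

Hence $\zeta_n\to\kappa$.

Let $N$ be the first $n$ with $x_n\le\lambda\varepsilon$. By (2.1),

$$\dot x_n=-\varepsilon\rho_n\zeta_n\quad(1\le n<N),\qquad H_n=\varepsilon\rho_n(1-\zeta_n)\quad(1\le n\le N).$$

In particular, $N$ is finite and $\dot x_N\ge-\varepsilon\rho_N\zeta_N$. Summing the velocities gives $R\lesssim\varepsilon N\rho_N$. Thus $N\to\infty$ as $\varepsilon\to0$.

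Fix an integer $j_0\ge2\lambda/(\kappa\rho_1)$. From (2.1) and $|B|\le\varepsilon$ we get $|H_{n+1}-H_n|\lesssim(|H_n|+\varepsilon\rho_n)/n$. So, for small $\varepsilon$,

$$0\le H_n\le\varepsilon\rho_n\qquad(N\le n\le N+j_0).$$

Now $(I+\rho_nB)x_n=x_{n-1}+H_n$, and the increasing map $I+\rho_nB$ sends $[0,\lambda\varepsilon]$ onto $[0,\lambda\varepsilon+\rho_n\varepsilon]$. Therefore $x_N\ge0$, and by induction $x_n\in[0,\lambda\varepsilon]$ for $N\le n\le N+j_0$.

It follows that some $n\in(N,N+j_0]$ has $\dot x_n\ge-\lambda\varepsilon/j_0\ge-\kappa\varepsilon\rho_N/2$. But $\dot x_{N-1}=-(\kappa+o(1))\varepsilon\rho_N$. Hence, for small $\varepsilon$, some $n\in[N-1,N+j_0)$ satisfies

$$|\ddot x_n|\gtrsim\varepsilon\rho_N\gtrsim R/n.$$

For $R=2^{-k}$, choose $\varepsilon_k$ so small that this index satisfies $n\ge k$ and $\varphi_n\ge k4^k$. Then $\varphi_nn^2\|\ddot x_n\|^2\gtrsim k$. □

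## APPENDIX

### Proof of Theorem 2

We use a resisting oracle, which chooses its directions orthogonal to the past queries. This technique goes back to Nemirovski–Yudin [14]; see also [8,15].

Write $\mathcal H=\bigoplus_{k\ge1}\mathcal H_k$ with every $\mathcal H_k$ infinite-dimensional, and denote by $z^k$ the component of $z$ in $\mathcal H_k$. Let $N_k\ge k$ be integers, to be fixed in step (d). In component $k$ we use the construction of Sect. 4.2 with

$$N=N_k,\quad R=2^{-k},\quad T=kN^{p+1},\quad G=kN^{-(p+1)},\quad K=1+\lceil N^\beta\rceil.$$

**(a) The answers.** Every component is initially *open*. Component $k$ is *closed* at the earlier of two moments:

- just after $x_{N_k}$ is returned;
- just before answering a call that would raise the total of the indexes above $T$.

Let $(z,r_j)$ be the $j$-th call, and suppose that component $k$ is open. Choose a unit vector $e_{k,j}\in\mathcal H_k$ orthogonal to $e_{k,1},\dots,e_{k,j-1}$ and to the first $j$ query points. Solve the system

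$$\xi_i+r_jF_i(\xi_1,\dots,\xi_i)=\langle z,e_{k,i}\rangle\qquad(1\le i\le j),\tag{A.1}$$

which is triangular with positive diagonal. The component $y^k$ of the answer has the coordinates $\xi_i$ along $e_{k,1},\dots,e_{k,j}$, and it agrees with $z^k$ on their orthogonal complement.

Suppose that component $k$ is closed after $m$ calls. Choose orthonormal vectors $e_{k,m+1},e'_k\in\mathcal H_k$ that are orthogonal to $e_{k,1},\dots,e_{k,m}$, to the first $m$ query points and to all outputs so far. Define $A^k$ as the operator (4.6) in the basis $e_{k,1},\dots,e_{k,m+1},e_k'$, extended by the zero operator on the rest of $\mathcal H_k$. Later calls $(z,r)$ are answered in this component by $y^k=J_{rA^k}(z^k)$.

**(b) Consistency.** Let $j\le m$. The $j$-th query point is orthogonal to $e_{k,i}$ for all $i\ge j$, and to $e'_k$. Since $\xi_j=\sqrt{r_j}(\sigma_j-\sigma_{j-1})$, the last equation of (A.1) reads

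$$2\sqrt{r_j}\,\sigma_j=0.$$

The answer $y^k$ has $\xi_i=0$ for $i>j$, and $s=0$. Hence $F_i(y^k)=0$ for $i>j$. Also $0\in\partial f(y^k)$, because $f\ge0=f(y^k)$. Therefore $y^k=J_{r_jA^k}(z^k)$, whenever the component is eventually closed.

By Lemma 4 and the nonexpansiveness of resolvents,

$$\|J_{rA^k}(z^k)\|\le\|z^k\|+8\cdot2^{-k}.\tag{A.2}$$

This bound also applies to the answers in an open component, since that component could be closed at once. So each answer $\sum_ky^k$ belongs to $\mathcal H$.

By (A.2) and Minty's theorem, a direct sum of such operators $A^k$ is maximally monotone. It has a zero, and its resolvents act componentwise. Closing all the open components thus shows that every finite part of the run is the beginning of a run on an operator verifying (1.1). Consequently each $x_n$ is returned after finitely many calls, and every component is eventually closed. The whole run is the run of the method on $A=\bigoplus_kA^k$.

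**(c) The estimate in one component.** Assume (1.5), and take $k$ so large that

$$\tau_n\le kn^{p+1},\qquad\|A_\lambda(x_n)\|<kn^{-(p+1)}\qquad(n\ge1).$$

Then component $k$ is closed just after $x_N$ is returned. Let $y_n=(t_n,s_n)$ be the coordinates $(t,s)$ of $x_n^k$, with $y_n=0$ for $n<0$. By construction, $y_n=0$ for $n\le N$. By (4.7a), $|s_n-\psi(t_n)|\le\eta:=2\lambda G$ for all $n$.

Set $M=\lceil2k(3k+\lambda)/R\rceil N$. Then

$$(3T+\lambda)\|A_\lambda(x_M)\|\le k(3k+\lambda)N/M\le R/2,$$

so $t_M\ge R$ by (4.7b). We may therefore apply Lemma 3 with $\ell=2+\lceil128\eta M/(\varepsilon R)\rceil$.

For the rest of this step, the hidden constants depend only on $k,p,\beta,\lambda$, and not on $N$ or on the method. We have

$$M\lesssim N,\qquad\varepsilon^{-1}\lesssim N^\beta,\qquad\ell\lesssim1+N^{\beta-p},\qquad K\ell\lesssim N^{\beta^*}.$$

By (1.8), the right side of (4.2) is $\gtrsim N^{\beta-1}$. Since $\|\ddot y_n\|\le\|\ddot x_n\|$, we obtain

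$$N^{1-\beta}\sum_{n=N}^M\|\ddot x_n\|+N\sum_{n\in E}\|\ddot x_n\|\gtrsim1,\qquad|E|\lesssim N^{\beta^*}.\tag{A.3}$$

Define the possibly infinite quantities

$$P_1=N^{1+\beta^*}\sup_{n\ge N}\|\ddot x_n\|,\qquad P_2=N^{3-2\beta}\sum_{n\ge N}\|\ddot x_n\|^2.$$

Each sum in (A.3) can be bounded either through its largest term or by the Cauchy–Schwarz inequality. This gives

$$\min\big\{P_2^{1/2},\,N^{1-\beta-\beta^*}P_1\big\}+\min\big\{P_1,\,N^{(2\beta+\beta^*-1)/2}P_2^{1/2}\big\}\gtrsim1.$$

Hence there is $c_k>0$, depending only on $k,p,\beta,\lambda$, such that $\max\{P_1,P_2\}\ge c_k$. By the equality cases in (1.8), it can be chosen so that $P_1\ge c_k$ if $\beta=\beta_+$, and $P_2\ge c_k$ if $\beta=\beta_-$.

**(d) Choice of the horizons.** The constants $c_k$ do not depend on the horizons. We may therefore fix $N_k\ge k$ at the outset so that $c_k\inf_{n\ge N_k}\varphi_n\ge k$. For every large $k$, step (c) then gives

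$$\sup_{n\ge N_k}\varphi_nn^{1+\beta^*}\|\ddot x_n\|\ge k\qquad\text{or}\qquad\sum_{n\ge N_k}\varphi_nn^{3-2\beta}\|\ddot x_n\|^2\ge k.$$

One of the two alternatives occurs for infinitely many $k$, which gives (4.9a) or (4.9b). The first occurs for all large $k$ when $\beta=\beta_+$, and the second does when $\beta=\beta_-$. □
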